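# The Exact Price of Design-Free Delta Sequences for Functional Conditional *U*-Statistics with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Known rates for delta-sequence estimators of functional conditional *U*-statistics require a sequence tuned to the law of the covariate. We determine how much of the rate survives when one deterministic non-negative sequence must serve all centred Gaussian laws with infinite-dimensional support in a separable Banach space. The *U*-kernel is bounded, symmetric and non-constant, and the regression operator is Lipschitz. The error is measured uniformly over sets that have polynomial covering numbers and satisfy a small-ball condition, which holds at almost every point. If $h_n$ is the radius of the centred ball of probability $1/n$, the minimax risk is $h_n^{1+o(1)}$. We show that a power of $\log(1/\|x-y\|)$ gives expected error $O(h_n^\theta)$ under all these laws, for any prescribed $\theta<1/2$. No Borel sequence, radial or not, does so for an exponent $\theta>1/2$, even at the origin. If the error bound may fail only with probability $n^{-A}$, the critical exponent is $a/(1+a)$, where $a\in(0,1)$ solves $ae^{1/a-1}=1+A$.

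**Keywords:** conditional *U*-statistics; delta sequences; functional data; Gaussian measures; small-ball probabilities; lower bounds

**MSC:** 62G08; 62G20; 62R10; 60G15

## 1. Introduction

Conditional *U*-statistics were introduced by Stute [1] to estimate the conditional mean of a function of several responses. Delta sequences, a common generalization of kernel and histogram weights [2], were applied to functional data in [3,4]. Bouzebda, Nezzal and Zari [5] combined the two. For Banach-valued covariates and a Lipschitz regression operator, their Corollary 2 states the uniform rate
$$O(D_m)+O_{a.co}\Big(\sqrt{s_m\log m/m}\Big).$$
Here $D_m$ is the radius of the support of the delta sequence, and $s_m$ bounds the sequence after normalization against a dominating measure $\mu$. Their first example of $\mu$ is the Wiener measure.

Balancing the two terms requires knowledge of $\mu$. In infinite dimension this is a serious requirement. There is no Lebesgue measure, Brownian motions with different volatilities already have singular laws, and Gaussian small-ball probabilities decay at widely different speeds. On the other hand, the estimator of [5] is a ratio, so the normalization cancels, and an arbitrary delta sequence is far more flexible than a rescaled kernel. It is therefore natural to ask whether the results of [5] can be improved so that one sequence works for every Gaussian $\mu$.

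For a given design, lower bounds in terms of small-ball probabilities appear in [6,7]. Adaptation is usually obtained from the data, by bandwidth selection [7,8] or by nearest neighbours [9]. The deterministic weights of the recent work [10] do not involve the covariate law, but its rates use bandwidths calibrated to the design.

The closest antecedent of our question is the Hilbert kernel $\|x-y\|^{-d}$ on $\mathbb R^d$ [11]. It is consistent without a bandwidth, but its rate is logarithmic [12] and its exponent has to match the dimension [13]. Singular kernels reach minimax rates once a tuned bandwidth is added [14]. We know of no earlier rate, or lower bound, for deterministic weights that must serve all Gaussian designs.

We find the exact price of this requirement, for bounded kernels and under the conditions of Section 2.2. A design-free sequence can guarantee any power of the minimax risk below one half, and no power above one half. If the failure probability must be at most $n^{-A}$, the critical power $\theta^*(A)$ is explicit and tends to zero as $A\to\infty$. For a tuned sequence, such a requirement does not affect the exponent at all.

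The upper bound rests on the Gaussian (B)-theorem [15]. The lower bound compares designs of different scales and then of different dimensions. It borrows three devices: norming by truncated means from the classical law of large numbers [16], descent through random hyperplanes from [17], and a category argument of the kind used for infinite hat problems [18].

Section 2 describes the estimators and the conditions, and Section 3 states the results. Section 4 gives applications, and Section 5 lists what remains open. The proofs are in Section 6, and the classical facts that they use are in Appendix A.

## 2. Preliminaries and Estimation Procedure

Let $\mathcal X$ be an infinite-dimensional separable Banach space, with closed balls $B(x,h)$. Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ in $\mathcal X\times\mathcal Y$. For a fixed measurable $\varphi:\mathcal Y^k\to\mathbb R$, the target is
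$$r(\mathbf x)=\mathbb E\big(\varphi(Y_1,\dots,Y_k)\mid (X_1,\dots,X_k)=\mathbf x\big).$$
The estimator of [5] is
$$\widehat r_n(\mathbf x)=\frac{\sum\varphi(Y_{i_1},\dots,Y_{i_k})\prod_{j=1}^k\delta_n(x_j,X_{i_j})}{\sum\prod_{j=1}^k\delta_n(x_j,X_{i_j})},\tag{1}$$
where both sums run over $k$-tuples of distinct indices. If the denominator vanishes, $\widehat r_n$ is the ordinary *U*-statistic with kernel $\varphi$. For $S\subset\mathcal X$ put
$$\Delta_n(S)=\sup_{\mathbf x\in S^k}|\widehat r_n(\mathbf x)-r(\mathbf x)|.$$
Outer probabilities and expectations are used where necessary.

**Definition 1.** *In this paper a delta sequence is any deterministic sequence of Borel functions $\delta_n:\mathcal X^2\to[0,\infty)$. It is design-free if it is chosen before the law of $X$ is specified.*

We do not impose conditions (C.1)–(C.4) of [5], which depend on a normalization against $\mu$.

For a centred Gaussian measure $\mu$ with infinite-dimensional support, define
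$$\psi(u)=-\log\mu(B(0,e^{-u})),\qquad h_n=e^{-u_n}=\min\{h:\mu(B(0,h))\ge1/n\}.$$
The function $\psi$ is finite, non-negative and non-decreasing. It is convex by Lemma A1, so $\psi(u_n)=\log n$. For every $m$ there are $m$ linear functionals with a non-degenerate joint law, whence $\mu(B(0,h))=O(h^m)$. Thus $\psi(u)/u\to\infty$, and
$$h_n\to0,\qquad h_n=n^{-o(1)}.\tag{2}$$

### 2.1. Examples of Delta Sequences

**Example 1** (A tuned kernel). For $0<\tau<1$, let $\delta_n(x,y)=(1-\|x-y\|/h_n^\tau)_+$. This sequence depends on $\mu$ through $h_n$.

**Example 2** (The logarithmic sequence). For $0<a<1$, let
$$\delta_n(x,y)=\Big(\log_+\frac1{\|x-y\|\vee n^{-1}}\Big)^{a\log n}.\tag{3}$$
This sequence is design-free. Its support does not shrink, and all of the localization comes from the growing exponent.

### 2.2. Conditions

**(H.1)** The measure $\mu$ is centred Gaussian with infinite-dimensional support. The law of $X$ has a density $f$ with respect to $\mu$, and $L^{-1}\le f\le L$.

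**(H.2)** We have $|\varphi|\le M$. Some version of $r$, bounded by $M$, satisfies
$$|r(\mathbf x)-r(\mathbf y)|\le \frac Lk\sum_{j=1}^k\|x_j-y_j\|\qquad(\mathbf x\in S^k,\ \mathbf y\in\mathcal X^k).$$

**(H.3)** For some $\kappa>0$, the set $S$ can be covered by $O(h^{-\kappa})$ balls of radius $h$ as $h\to0$.

**(H.4)** For every $\varepsilon>0$ and all sufficiently small $h$,
$$\inf_{x\in S}\mu(B(x,h))\ge\mu(B(0,h^{1+\varepsilon})).$$

### 2.3. Comments on the Assumptions

Condition (H.2) corresponds to (C.7) and (C.9) of [5], and (H.3) to the covering condition (7) there. Condition (H.4) excludes points that are much harder to approach than the origin. The next proposition shows that it allows typical curves and smooth perturbations of them. Related comparisons for randomly centred balls are given in [19].

**Proposition 1.** *Let $\mu$ be as in (H.1). There is a set $\mathcal X_0\ni0$ of full $\mu$-measure such that (H.4) holds whenever $S\subset F+V$, with $F\subset\mathcal X_0$ finite and $V$ bounded in the Cameron–Martin space of $\mu$.*

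## 3. Asymptotic Results

### 3.1. The Rate for a Known Design

The following benchmark is standard in substance; see [6,7] for $k=1$.

**Proposition 2.** *(i) Assume (H.1)–(H.4) and let $0<\theta<\tau<1$. Then Example 1 gives $\mathbb P(\Delta_n(S)>h_n^\theta)=O(n^{-A})$ for every $A>0$.*

*(ii) Let $X$ have a law $\mu$ as in (H.1), and let $\varphi$ be bounded, symmetric and non-constant. There is $c>0$ such that, for large $n$ and every $x$, any estimator of $r(x,\dots,x)$ has expected error at least $ch_n$ under some response law satisfying (H.2).*

By (2), the minimax risk is therefore $h_n^{1+o(1)}$.

### 3.2. Uniform Rates without Knowledge of the Design

The function
$$\Gamma(a)=ae^{1/a-1}$$
decreases from $\infty$ to $1$ on $(0,1]$. For $A>0$, let $a_A\in(0,1)$ solve $\Gamma(a_A)=1+A$, and set
$$\theta^*(A)=\frac{a_A}{1+a_A}.$$
Then $\theta^*(0+)=1/2$, $\theta^*(1)=0.2718\ldots$, and $\theta^*(A)\sim1/\log A$ as $A\to\infty$.

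**Theorem 1.** *Use the sequence (3) with $0<a<1$. Let $0<\theta<a/(1+a)$ and $0<A<\Gamma(a)-1$. Whenever (H.1)–(H.4) hold, we have, for all large $n$,*
$$\mathbb P\big(\Delta_n(S)>h_n^\theta\big)\le n^{-A}\qquad\text{and}\qquad\mathbb E\Delta_n(S)\le2h_n^\theta.$$
*If moreover $\psi(tu)/\psi(u)\to0$ as $u\to\infty$ for every $t\in(0,1)$, both bounds hold for every $\theta\in(0,1)$.*

In particular, for each $\theta<\theta^*(1)$, one design-free sequence gives $\Delta_n(S)=O_{a.co}(h_n^\theta)$ whenever (H.1)–(H.4) hold.

### 3.3. Lower Bounds for All Delta Sequences

**Theorem 2.** *Let $\varphi$ be bounded, symmetric and non-constant. There is a conditional law of $Y$ given $X$, with $r$ Lipschitz on $\mathcal X^k$, such that the following statements hold for every delta sequence.*

*(i) If $\theta>1/2$, there is a centred Gaussian law of $X$, with full support, for which*
$$\mathbb E\Delta_n(\{0\})>h_n^\theta\quad\text{for infinitely many }n.$$

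*(ii) If $A>0$ and $\theta>\theta^*(A)$, there is such a law for which*
$$\mathbb P\big(\Delta_n(\{0\})>h_n^\theta\big)>n^{-A}\quad\text{for infinitely many }n.$$

The law in Theorem 2 does not change with $n$. No continuity or symmetry is required of $\delta_n$. This matters because a Borel function of a single curve can identify its law within any countable family of mutually singular measures.

Call $\theta$ *attainable in mean* if one delta sequence gives $\mathbb E\Delta_n(S)=O(h_n^\theta)$ whenever (H.1)–(H.4) hold. Call it *attainable at level $A$* if one sequence gives $\mathbb P(\Delta_n(S)>h_n^\theta)\le n^{-A}$ for all large $n$ whenever they hold. The set $S=\{0\}$ satisfies (H.3) and (H.4), so the two theorems give the following.

**Corollary 1.** *For every bounded, symmetric, non-constant kernel of any order, the supremum of the exponents attainable in mean is $1/2$. The supremum of those attainable at level $A$ is $\theta^*(A)$.*

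## 4. Applications

### 4.1. Brownian and Fractional Brownian Covariates

Let $\mu$ be the law on $C[0,1]$ of a positive multiple of fractional Brownian motion with index $H\in(0,1)$. Then $\psi(u)\asymp e^{u/H}$ by Theorem 4.6 of [20], so the last part of Theorem 1 applies. Take $a=1/3$, for which $\Gamma(a)=e^2/3>2$. Under (H.1)–(H.4),
$$\Delta_n(S)=O_{a.co}\big((\log n)^{-H+\varepsilon}\big)\quad\text{for every }\varepsilon>0.$$
One sequence thus attains the minimax exponent for all indices and all volatilities. The Wiener setting of [5] is the case $H=1/2$.

### 4.2. Rank Correlation and Discrimination

The kernels of Kendall's tau, Hoeffding's $D$, the Blum–Kiefer–Rosenblatt $R$ and $\tau^*$, listed in Section 5 of [5], are bounded, symmetric and non-constant. Corollary 1 gives the same critical exponents for all four, although their orders range from two to six.

For a kernel with finitely many values, Theorem 1 applies to each indicator $\mathbb 1\{\varphi=j\}$ whose regression operator satisfies (H.2). The conditional error probability of the plug-in discrimination rule then exceeds that of the Bayes rule by at most $2h_n^\theta$ on $S^k$, with probability $1-O(n^{-A})$.

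## 5. Concluding Remarks

The authors of [5] close by asking for rules to select the smoothing parameter. Theorem 2 shows that no deterministic non-negative choice of weights in (1) can replace such a rule without loss. Theorem 1 shows how much can be achieved without one.

We do not decide whether the critical exponents themselves are attained. The lower bounds are proved at the centre of the design and along a subsequence of sample sizes. For almost complete convergence, $\theta^*(1)$ is optimal among guarantees with failure probabilities at most $1/n$. We have not determined the optimal exponent when these probabilities are merely summable. Signed weights and unbounded kernels are not covered.

## 6. Mathematical Development

The letters $c$ and $C$ denote positive constants that do not depend on $n$. An event is *negligible* if its probability is $O(\exp(-n^\gamma))$ for some $\gamma>0$. We write
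$$\pi_i(x)=\delta_n(x,X_i)\Big/\sum_{l=1}^n\delta_n(x,X_l),\qquad 0/0=0.$$

### 6.1. Small Balls at Typical Points

**Proof of Proposition 1.** For an integer $u\ge2$, put $h=e^{-u}$, $D_u=\psi(u+1)-\psi(u)$ and
$$g_u(x)=\log\mu(B(0,h))-\log\mu(B(x,h)).$$
Anderson's inequality gives $g_u\ge0$. Hence, by Lemma A2(ii), every Cameron–Martin vector $v$ satisfies
$$g_u(x+v)\le g_u(x+v)+g_u(x-v)\le2g_u(x)+|v|_\mu^2.\tag{4}$$

The difference of two independent vectors with law $\mu$ is distributed as $\sqrt2$ times one of them. Therefore
$$\int e^{-g_u}\,d\mu=\frac{\mu(B(0,h/\sqrt2))}{\mu(B(0,h))}\ge e^{-D_u},$$
and the set $\{g_u\le D_u+\log2\}$ has measure at least $e^{-D_u}/2$. Lemma A2(iii) and (4) now give
$$\mu\{g_u>C(D_u+\log u)\}\le u^{-2}.$$

By the Borel–Cantelli lemma, $g_u(x)=O(D_u+\log u)$ for $x$ in a set $\mathcal X_0\ni0$ of full measure. By (4), the same bound holds uniformly on $F+V$. Since $\psi$ is convex and $D_u\to\infty$,
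$$\psi(u)+C(D_u+\log u)\le\psi(u+C'\log u)$$
for large $u$. This proves (H.4), with non-integer $u$ handled by monotonicity. □

### 6.2. Upper Bounds and the Benchmark

**Lemma 1.** *Assume (H.2). Let $\gamma,\rho>0$ and let $S_n\subset S$ be finite. Let $\mathcal E$ be an event, determined by the covariates, on which:*

*(a) $\max_i\pi_i(x)\le n^{-\gamma}$ for all $x\in S_n$;*

*(b) $\sum_i\pi_i(x)\mathbb 1\{\|X_i-x\|\le\rho\}\ge1-n^{-\gamma}$ for all $x\in S_n$;*

*(c) each $x'\in S$ has some $x\in S_n$ with $\|x-x'\|+\sum_i|\pi_i(x)-\pi_i(x')|\le n^{-\gamma}$.*

*Then, for large $n$,*
$$\mathbb P\big(\mathcal E,\ \Delta_n(S)>C(\rho+n^{-\gamma/4})\big)\le2|S_n|^k\exp(-cn^{\gamma/2}).$$

**Proof.** Draw independent indices $I_1,\dots,I_k$ with laws $\pi(x_1),\dots,\pi(x_k)$. The estimator is the mean of $\varphi(Y_{I_1},\dots,Y_{I_k})$, given the data and given that the indices are distinct. For $\mathbf x\in S_n^k$, a repetition has probability at most $k^2n^{-\gamma}$. By (c), it follows that $\Delta_n(S)\le\Delta_n(S_n)+Cn^{-\gamma}$.

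Fix $\mathbf x\in S_n^k$ and condition on the covariates. By (b) and (H.2), the mean of $\widehat r_n(\mathbf x)$ is within $L\rho+Cn^{-\gamma}$ of $r(\mathbf x)$. Changing $Y_i$ changes the estimator by at most $C\sum_j\pi_i(x_j)$. By (a), the squares of these bounds sum to at most $Cn^{-\gamma}$. The bounded differences inequality and a union bound complete the proof. □

The lower bounds use the following family of response laws. Suppose that $\varphi$ is bounded, symmetric and non-constant. By polarization, $\int\varphi\,dQ^{\otimes k}$ is not constant over finitely supported probability measures $Q$. Choose $Q_0,Q_1$ giving different values, and put
$$Q_t=(1-t)Q_0+tQ_1,\qquad\Psi(t_1,\dots,t_k)=\int\varphi\,dQ_{t_1}\cdots dQ_{t_k}.$$
The function $\Psi$ is symmetric, affine in each variable, and non-constant on the diagonal. After exchanging $Q_0$ and $Q_1$ if necessary, there are $t_0,\alpha,c_0>0$, with $t_0+\alpha<1$, such that
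$$\partial_j\Psi\ge c_0\quad\text{on }[t_0,t_0+\alpha]^k,\qquad1\le j\le k.\tag{5}$$
We may take $\alpha$ as small as we wish.

**Proof of Proposition 2.** (i) Let $\rho=h_n^\tau$ and $\tau<\tau'<1$. By (H.4) and convexity, for $x\in S$ and large $n$,
$$\mu(B(x,\rho/2))\ge e^{-\psi(\tau'u_n)}\ge cn^{-\tau'}.$$
Let $S_n$ be an $n^{-2}$-net of $S$ of polynomial size. Outside a negligible event, the total weight at each point of $S_n$ is at least $cn^{1-\tau'}$. Each weight is at most $1$ and is $\rho^{-1}$-Lipschitz in $x$. Lemma 1 and (2) give the claim.

(ii) Compare the response laws $Q_{t_0}$ and $Q_{t(X)}$, where $t(y)=t_0+\alpha(h_n-\|y-x\|)_+$. Both satisfy (H.2) when $\alpha$ is small. By (5), their targets differ by at least $c_0\alpha h_n$. By Anderson's inequality, the sample misses $B(x,h_n)$ with probability at least $(1-1/n)^n\ge1/4$. The two laws of the data agree on that event, and the triangle inequality gives the bound. □

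**Proof of Theorem 1.** Write $\ell=\log n$.

*Step 1: the radius selected by the weights.* Let $\widehat u>0$ maximize $a\ell\log u-\psi(u)$, and put $p=\psi(\widehat u)/\ell$. The number $a\ell/\widehat u$ is a subgradient of $\psi$ at $\widehat u$. Thus
$$\psi(t\widehat u)\ge\ell\{p+a(t-1)\},\qquad t\ge0.\tag{6}$$
Taking $t=0$ and $t=u_n/\widehat u$ gives, for large $n$,
$$0\le p\le a+o(1),\qquad\frac a{1+a}u_n\le\widehat u\le u_n=o(\ell).\tag{7}$$
The inequality $\widehat u\le u_n$ follows from $p<1$.

Put
$$t(x,y)=\frac1{\widehat u}\log_+\frac1{\|x-y\|\vee n^{-1}}.$$
Up to a common factor, the weights are $t(x,X_i)^{a\ell}$. By (6) and Anderson's inequality,
$$\mathbb P(t(x,X)\ge t)\le Ln^{-p-a(t-1)},\qquad t>0.\tag{8}$$

*Step 2: the largest weight.* Choose $A'$ with $A<A'<\Gamma(a)-1$, and $\zeta>0$ with $\kappa\zeta<A'-A$. Let $S_n$ be an $n^{-\zeta}$-net of $S$ with $O(n^{\kappa\zeta})$ points. Put $T=1+(1+A'-p)/a$. By (8), with probability $1-o(n^{-A})$,
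$$t(x,X_i)<T\qquad\text{for all }x\in S_n,\ i\le n.\tag{9}$$

The expression $p+a\log T$ increases with $p$. At $p=a$ it equals $a+a\log((1+A')/a)$, which is less than $1$ because $1+A'<\Gamma(a)$. Take $\eta\in(0,1/2)$ so small that $\varepsilon=a\eta^2/8$ satisfies $4\varepsilon<1-a$ and, for large $n$,
$$T^{a\ell}\le n^{1-p-3\varepsilon}.\tag{10}$$

*Step 3: the total weight and the distant points.* By (H.4), $\mathbb P(t(x,X)\ge1-\varepsilon)\ge L^{-1}n^{-p}$ on $S$ for large $n$. Chernoff's bound gives, outside a negligible event,
$$\sum_it(x,X_i)^{a\ell}\ge\frac{n^{1-p}}{2L}(1-\varepsilon)^{a\ell}\ge n^{1-p-2\varepsilon},\qquad x\in S_n.\tag{11}$$
Next, by (8),
$$\mathbb E\big[t(x,X)^{a\ell}\mathbb 1\{t(x,X)\le1-\eta\}\big]\le La\ell\,n^{-p}\int_0^{1-\eta}t^{a\ell-1}e^{-a\ell(t-1)}\,dt\le La\ell\,n^{-p-4\varepsilon}.$$
Here we used that the integrand increases on this interval for large $n$, and that $\log(1-\eta)+\eta\le-\eta^2/2$. These truncated weights lie in $[0,1]$. A second application of Chernoff's bound gives, outside a negligible event,
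$$\sum_it(x,X_i)^{a\ell}\mathbb 1\{t(x,X_i)\le1-\eta\}\le n^{1-p-3\varepsilon},\qquad x\in S_n.\tag{12}$$
Relations (9)–(12) give (a) and (b) of Lemma 1, with $\gamma=\varepsilon$ and $\rho=e^{-(1-\eta)\widehat u}$.

*Step 4: passing from the net to $S$.* Let $x\in S_n$ and $\|x'-x\|\le n^{-\zeta}$. By (9), every $\|X_i-x\|$ exceeds $e^{-T\widehat u}=n^{-o(1)}$. Hence
$$|t(x',X_i)-t(x,X_i)|\le n^{-\zeta+o(1)}.$$
A weight with $t(x,X_i)\ge e^{-2/a}$ therefore changes by a factor $1+O(n^{-\zeta/2})$. Every other weight is at most $1/n$ at both $x$ and $x'$, whereas the total in (11) is at least $n^\varepsilon$. This proves (c), after decreasing $\gamma$.

By Lemma 1 and (7), $\Delta_n(S)\le Ce^{-(1-\eta)\widehat u}$ with probability $1-o(n^{-A})$. Since $\eta$ can be arbitrarily small, (7) gives the probability bound. The bound in mean follows from $\Delta_n(S)\le2M$ and (2).

Finally, the maximality of $\widehat u$ implies
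$$a\log\frac{\widehat u}{tu_n}\ge-\frac{\psi(tu_n)}{\psi(u_n)},\qquad0<t<1.$$
Under the additional hypothesis, this gives $\widehat u/u_n\to1$ and proves the last assertion. □

### 6.3. The Weighted Design

From now on, the response law is $Q_{t(X)}$, where
$$t(x)=t_0+\alpha(\|x\|\wedge1).$$
The operator $r(\mathbf x)=\Psi(t(x_1),\dots,t(x_k))$ is then Lipschitz. Write $\Delta=\Delta_n(\{0\})$.

Let $P$ be a probability measure and $w\ge0$ a finite measurable function with $nP(w>0)>1$. Define
$$Z=\max\Big\{z>0:n\int\Big(\frac wz\wedge1\Big)dP\ge1\Big\},\qquad d\widetilde P=n\Big(\frac wZ\wedge1\Big)dP.\tag{13}$$
By continuity, $\widetilde P$ is a probability measure. Also $\widetilde P\le nP$ and $P(w\ge Z)\le1/n$. The number $Z$ measures the total weight of a sample, and $\widetilde P$ describes where that weight lies.

**Lemma 2.** *Let $X$ have law $P$, with $\mathbb E(\|X\|\wedge1)\ge c_*>0$, and let $w=\delta_n(0,\cdot)$. There are $c_1>0$ and $N$, depending only on $c_*$, $\varphi$ and the response law, such that the following holds for $n\ge N$. If $nP(w>0)\le1$, then $\mathbb P(\Delta\ge c_1)\ge c_1$. Otherwise,*
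$$\mathbb P(\Delta\ge c_1)\ge c_1nP(w\ge Z)-e^{-c_1n},\tag{14}$$
$$\mathbb E\Delta\ge c_1\int(\|x\|\wedge1)\,d\widetilde P-e^{-c_1n}.\tag{15}$$

**Proof.** First condition on the covariates, and write $w_i=w(X_i)$ and $\pi_i=\pi_i(0)$. The estimator at the origin is a convex combination $\sum_{|I|=k}p_I\varphi(Y_I)$. Put $q_i=\sum_{I\ni i}p_I$. By (5), the conditional bias is at least
$$c_0\alpha\sum_iq_i(\|X_i\|\wedge1).\tag{16}$$

Suppose that at least $k$ weights are positive. If $e_j$ is the $j$th elementary symmetric polynomial of the weights other than $w_i$, then $e_k\le e_1e_{k-1}$, and
$$q_i=\frac{w_ie_{k-1}}{w_ie_{k-1}+e_k}\ge\pi_i.$$
Replace $Y_i$ by a draw from $Q_1$, and then by a draw from $Q_0$. The difference of the two resulting estimates is at most $2Mq_i$ in absolute value, and has mean at least $c_0q_i$. With probability at least $c_0/(4M)$, one of them is therefore at distance at least $c_0q_i/4$ from the target. Both mixture components of the law of $Y_i$ have probability bounded below. Thus $\max_i\pi_i\ge1/3$ implies that $\Delta\ge c$ with conditional probability at least $c$.

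Suppose instead that fewer than $k$ weights are positive. Then $q_i=k/n$. Outside an event of probability at most $e^{-c_*^2n/2}$, the average of the $\|X_i\|\wedge1$ is at least $c_*/2$, so (16) is bounded below by a constant. Since $\Delta$ is bounded, again $\Delta\ge c$ with conditional probability at least $c$.

In both cases, outside that exceptional event, the conditional mean of $\Delta$ is at least $c\sum_i\pi_i(\|X_i\|\wedge1)$.

If $nP(w>0)\le1$, all weights vanish with probability at least $1/4$, which proves the first assertion. Otherwise, let $V_i$ be the event that the weights other than $w_i$ are all below $Z$ and have sum at most $2Z$. They are all below $Z$ with probability at least $1/e$. Given this, their sum has mean at most $Z$, by (13). Hence $\mathbb P(V_i)\ge1/(2e)$.

The event $V_i$ is independent of $X_i$, and on it $\pi_i\ge\frac13(w_i/Z\wedge1)$. This gives (15). The events $V_i\cap\{w_i\ge Z\}$ are disjoint, which gives (14). □

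### 6.4. Changing the Scale

In the next two lemmas, $\xi$ is an arbitrary random element of a Polish space, and $w(y,\xi)\ge0$ is a finite Borel function, where $y\in\mathbb R^D$. For a subspace $E\subset\mathbb R^D$, let $G_E$ be a standard Gaussian vector in $E$, independent of $\xi$. Let $P_{E,s}$ be the law of $(sG_E,\xi)$, and define $Z_{E,s}$ and $\widetilde P_{E,s}$ by (13). We omit $s$ when it equals $1$. The thresholds for $n$ will not depend on $w$ or on the law of $\xi$.

**Lemma 3.** *Let $0<a\le2$, $a/(1+a)<\tau<1$, $K\ge1$ and $m=\dim E\ge1$. Suppose that, for all $s\in[n^{-a/m},1]$, the number $Z_{E,s}$ is defined and*
$$\int(|y|\wedge1)\,d\widetilde P_{E,s}+nP_{E,s}(w\ge Z_{E,s})\le K(sn^{-1/m})^\tau.\tag{17}$$
*If $n$ is large in terms of $a,\tau,K,m$, then*
$$\widetilde P_E(|y|\le n^{-a/m})\ge1/2.\tag{18}$$

**Proof.** We index by $s$ alone, and put $\varepsilon_n=Kn^{-\tau/m}$. Let $s'\le s$ be in the given range, with $q=(s/s')^m\le2$. Comparison of the Gaussian densities gives $P_{s'}\le qP_s$. Hence
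$$Z_{s'}=n\int(w\wedge Z_{s'})\,dP_{s'}\le q\big(Z_s+Z_{s'}\,nP_s(w\ge Z_s)\big)\le qZ_s+2\varepsilon_nZ_{s'}.$$
Any $s$ in the range is reached from $1$ in $O(\log n)$ such steps. Since $\varepsilon_n\log n\to0$, for large $n$ we obtain
$$Z_s\le2s^{-m}Z_1.$$

It follows that $w/Z_s\wedge1\ge\frac12s^m(w/Z_1\wedge1)$. On the shell $A_s=\{s/2<|y|\le s\}$ we also have $dP_s/dP_1\ge e^{-1/2}s^{-m}$. The powers of $s$ cancel, and (17) gives
$$\widetilde P_1(A_s)\le4\widetilde P_s(A_s)\le8Ks^{\tau-1}n^{-\tau/m}\le8Kn^{(a(1-\tau)-\tau)/m}.$$
The last exponent is negative. The region $\{n^{-a/m}<|y|\le1\}$ is covered by $O(\log n)$ such shells, and $\widetilde P_1(|y|>1)\le\varepsilon_n$. This proves (18). □

### 6.5. Changing the Dimension

The next lemma shows that localization on all subspaces forces a heavy tail for a single weight on some subspace.

**Lemma 4.** *Let $0<a<1$ and $B>\Gamma(a)$. There are integers $R$ and $d_0$ with the following property. Let $d\ge d_0$ and $D=Rd$, and let $n$ be large in terms of $a,B,D$. Suppose that $Z_E$ is defined and (18) holds for every $E\subset\mathbb R^D$ of dimension $m\in[d,D]$. Then one of these subspaces satisfies*
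$$P_E(w\ge Z_E)\ge n^{-B}.$$

**Proof.** Choose $R$ with $a\log R\ge3$. Choose $d_0\ge4$ so large that, for $d\ge d_0$,
$$B':=R/d+\Gamma(a)e^{5/(ad)}<B.$$
Constants below may depend on $D$. Under $P_E$, the direction of $y$ is uniform on the unit sphere of $E$. Its length is independent of the direction and has density proportional to $\varrho^{m-1}e^{-\varrho^2/2}$.

*Step 1: passing to a hyperplane.* Let $\dim E=m>d$, and put
$$v=(w/Z_E\wedge1)\,\mathbb 1\{|y|\le n^{-a/m}\}.$$
For each unit vector $\sigma\in E$, let $V(\sigma)\in[0,1]$ be the integral of $v(\varrho\sigma,\xi)$ over the length $\varrho$ and over $\xi$, under $P_E$. By (18), its spherical mean $\overline V$ is at least $1/(2n)$. For a hyperplane $F$ of $E$, let $g_E(F)$ be the mean of $V/\overline V$ over the unit sphere of $F$. If $F$ is uniformly distributed, then $\mathbb Eg_E(F)=1$.

To bound the second moment, take two independent uniform unit vectors in this random $F$. Their joint law is orthogonally invariant, and their angle $\vartheta$ has density proportional to $\sin^{m-3}\vartheta$. For two independent uniform unit vectors in $E$, the density is proportional to $\sin^{m-2}\vartheta$. The first joint law therefore has density $C/\sin\vartheta$ with respect to the second. This density belongs to $L^{m-2}$ in either variable. Hölder's inequality and $0\le V\le1$ give
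$$\mathbb Eg_E(F)^2\le C\,\overline V^{\,-1/(m-2)}\le Cn^{4/(3d)}.$$

Call $F$ *admissible* if $1/2\le g_E(F)\le n^{2/d}$. For large $n$,
$$1/4\le\mathbb E\big[g_E(F)\mathbb 1\{F\text{ admissible}\}\big]\le1.\tag{19}$$
The length densities in dimensions $m-1$ and $m$ have ratio $C/\varrho$, and $v$ vanishes for $\varrho>n^{-a/m}$. Thus
$$K_F:=n\int v\,dP_F\ge cn^{a/m}g_E(F).$$
For admissible $F$ and large $n$, we have $K_F\ge1$. Then $w/(K_FZ_E)\wedge1\ge v/K_F$, and (13) gives
$$Z_F\ge K_FZ_E\ge cn^{a/m}g_E(F)Z_E.\tag{20}$$

*Step 2: a weighted flag.* Draw a uniform flag $\mathbb R^D=E_D\supset\dots\supset E_d$, and then draw $(y,\xi)$ from $P_{E_d}$. Put
$$L_m=n\Big(\frac w{Z_{E_d}}\wedge1\Big)\prod_{i=d+1}^mg_{E_i}(E_{i-1}),\qquad H_m=\sum_{i=d+1}^m\frac1i.$$
Let $\mathbb Q$ be the measure with density $L_D$ with respect to this joint law, restricted to flags in which every step is admissible. By (19), its mass is at least $4^{-D}$. By (20), $\mathbb Q$-almost everywhere,
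$$w/Z_{E_m}\ge cL_mn^{aH_m-1},\qquad d\le m\le D.\tag{21}$$

The event $L_d\le n^{-1/d}(1\vee|y|^{-d})$ has $\mathbb Q$-mass at most
$$\int\min\{n,\ n^{-1/d}(1\vee|y|^{-d})\}\,dP_{E_d}\le Cn^{-1/d}\log n.$$
Discard this event. A mass of at least $c$ remains. Since each factor $g$ is at least $1/2$, on the remaining set we have
$$1\vee|y|^{-d}\le Cn^{1/d}L_m,\qquad d\le m\le D.\tag{22}$$

*Step 3: choosing the dimension.* Write $L_m=n^{\lambda_m}$ and $\Lambda_m=\lambda_m+aH_m$. We have $\Lambda_d\le1$, and each increment of $\Lambda_m$ is at most $3/d$. Since $H_m\ge\log(m/d)-1/d$, (22) gives $\Lambda_D\ge2$ for large $n$. There is consequently an index $m$ with
$$1+1/d\le\Lambda_m\le1+4/d.$$
For this index, (21) gives $w\ge Z_{E_m}$ when $n$ is large. Moreover, using $\lambda e^{-\lambda/a}\le a/e$,
$$\lambda_m\frac md\le(\lambda_m)_+\exp\Big(\frac{1+4/d-\lambda_m}a+\frac1d\Big)\le\Gamma(a)e^{5/(ad)}.$$
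Together with (22), this yields
$$w\ge Z_{E_m},\qquad L_m|y|^{d-m}\le Cn^{R/d}L_m^{m/d}\le Cn^{B'}.\tag{23}$$

*Step 4: returning to one design.* Some fixed $m$ satisfies (23) on a set of $\mathbb Q$-mass at least $c$. The factors $g_{E_i}(E_{i-1})$ with $i>m$ integrate to one. Hence there is a value $E$ of $E_m$ for which, under the unweighted law,
$$c\le Cn^{B'}\,\mathbb E\big[|y|^{m-d}\mathbb 1\{w\ge Z_E\}\mid E_m=E\big].$$
Given $E_m=E$, the direction of $y$ is uniform in $E$. The factor $|y|^{m-d}$ converts the length density in dimension $d$ into a constant multiple of that in dimension $m$. The conditional expectation is therefore a constant multiple of $P_E(w\ge Z_E)$. Since $B'<B$, the lemma follows. □

### 6.6. Construction of a Fixed Gaussian Law

**Proof of Theorem 2.** We may assume that $\theta<1$. Choose $a$ with $a/(1+a)<\theta$, taking $a\in(1,2]$ in case (i) and $a\in(a_A,1)$ in case (ii). Choose $\tau\in(a/(1+a),\theta)$ such that $\varepsilon=1-\tau/\theta\le1/3$.

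In case (i), set $R=1$ and $d_0=4$. In case (ii), fix $B\in(\Gamma(a),1+A)$, take $R$ and $d_0$ from Lemma 4, and increase $d_0$ so that $d_0\ge3/A$.

*Step 1: a family of designs.* Take a linearly independent sequence with dense span in $\mathcal X$, and set $n_0=1$. At stage $j\ge1$, make the following choices in order.

1. Choose an integer $d_j\ge\max\{d_0,\ 2(D_1+\dots+D_{j-1})/\varepsilon\}$, and put $D_j=Rd_j$.
2. Choose an isomorphism $J_j$ from $\mathbb R^{D_j}$ onto the span of the next $D_j$ vectors, with $\|J_j\|\sqrt{D_j}\le2^{-j}n_{j-1}^{-2}$.
3. Choose $n_j>n_{j-1}$. For $j\ge2$, take it large enough for Steps 2 and 3 below, whose constants depend only on earlier choices.

Let $\Omega_j$ be the compact space of pairs $(E,s)$ with
$$E\subset\mathbb R^{D_j},\qquad\dim E\ge d_j,\qquad n_j^{-a/\dim E}\le s\le1.$$
For $\omega=((E_j,s_j))_j\in\Omega=\prod_j\Omega_j$, let $\mu_\omega$ be the law of
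$$X=\sum_{j\ge1}J_j\big(s_j\Pi_{E_j}G_j+n_j^{-2}G_j'\big).\tag{24}$$
Here $G_j,G_j'$ are independent standard Gaussian vectors in $\mathbb R^{D_j}$, and $\Pi_E$ is the orthogonal projection onto $E$.

The series converges in $L^1$, uniformly in $\omega$. Thus $\mu_\omega$ is centred Gaussian and depends weakly continuously on $\omega$. Every block is non-degenerate, so $\mu_\omega$ has full support. Anderson's inequality, applied to the term $n_1^{-2}J_1G_1'$, gives $\mathbb E(\|X\|\wedge1)\ge c_*>0$ uniformly in $\omega$.

*Step 2: the benchmark at stage $j$.* Fix $j\ge2$ and all coordinates of $\omega$ except $(E,s)=(E_j,s_j)$. Write
$$n=n_j,\qquad m=\dim E,\qquad b=sn^{-1/m},\qquad y=s\Pi_EG_j.$$
Then $n^{-3/d_j}\le b\le n^{-1/m}$. Decompose $X=J_jy+\xi_1+\xi_2$, where $\xi_1$ is the sum of the earlier blocks. The pair $\xi=(\xi_1,\xi_2)$ is independent of $y$, and its law does not depend on $(E,s)$. Linear independence and the choice of the maps $J_i$ give
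$$\|J_jy+\xi_1\|\ge c|y|,\qquad\mathbb E\|\xi_2\|\le n^{-2}.\tag{25}$$

Put $h=b^{1-\varepsilon}$ and $D'=D_1+\dots+D_{j-1}$, so that $D'\le\varepsilon m/2$. Since $s\ge n^{-2/m}$, we have $b\le s^{3/2}$, and thus $n^{-1}\le h\le s$. The vector $\xi_1$ is a fixed linear image of a Gaussian vector in $\mathbb R^{D'}$ with covariance at most twice the identity. Requiring each of the three independent summands of $X$ to have norm at most $h/3$, we obtain
$$n\mu_\omega(B(0,h))\ge cnh^{D'}(h/s)^m=cb^{(1-\varepsilon)D'-\varepsilon m}\ge cn^{\varepsilon/2}\ge1$$
for large $n$. Consequently,
$$h_n^\theta\le b^\tau.\tag{26}$$

*Step 3: each stage contains a bad parameter.* Call $(E,s)$ *bad* if $\mathbb E\Delta>b^\tau$ in case (i), or if $\mathbb P(\Delta>b^\tau)>n^{-A}$ in case (ii). Suppose that no parameter is bad.

In both cases we then have $\mathbb E\Delta\le Cb^\tau$ for all $(E,s)$. In case (ii) this uses $n^{-A}\le b^\tau$. For large $n$, the first alternative of Lemma 2 is thereby excluded. Put
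$$w(y,\xi)=\delta_n(0,J_jy+\xi_1+\xi_2).$$
By (25) and $\widetilde P_{E,s}\le nP_{E,s}$,
$$\int(|y|\wedge1)\,d\widetilde P_{E,s}\le C\int(\|X\|\wedge1)\,d\widetilde P_{E,s}+C/n.$$
Thus (14), (15) and Markov's inequality give (17). By Lemma 3, (18) holds for every $E$ of dimension at least $d_j$.

In case (i) this is impossible, because
$$\widetilde P_E(|y|\le n^{-a/m})\le nP_E(|y|\le n^{-a/m})\le Cn^{1-a}<1/2.$$
In case (ii), Lemma 4 and (14) give a parameter $(E,1)$ for which
$$\mathbb P(\Delta\ge c_1)\ge c_1n^{1-B}-e^{-c_1n}>n^{-A}.$$
Since $c_1>b^\tau$ for large $n$, this parameter is bad, which is again a contradiction.

All thresholds for $n$ used here are uniform in the other coordinates of $\omega$. So a bad parameter exists at stage $j$, whatever those coordinates are.

*Step 4: infinitely many bad stages.* Let $\mathcal B_j\subset\Omega$ consist of the $\omega$ whose $j$th coordinate is bad. This set is Borel, because integrals of bounded Borel functions of the sample are Borel functions of $\omega$.

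The $j$th Gaussian vector in (24) has covariance $s^2\Pi_E+n_j^{-4}I$. With the other coordinates fixed, the law of the data is therefore continuous in $(E,s)$ in total variation. Hence $\mathbb E\Delta$ is continuous and $\mathbb P(\Delta>b^\tau)$ is lower semicontinuous. Every section of $\mathcal B_j$ in the $j$th coordinate is thus open. It is non-empty by Step 3.

Let $U$ be a non-empty basic open subset of $\Omega$, and let $j\ge2$ lie beyond the coordinates that $U$ restricts. By Lemma A3, $\mathcal B_j\cap U$ is non-meagre. For every $N$, the Borel set $\bigcup_{j\ge N}\mathcal B_j$ is therefore non-meagre in every non-empty open set, and so it is comeagre.

By Baire's theorem, some $\omega$ belongs to infinitely many $\mathcal B_j$. By (26), the law $\mu_\omega$ has the required property at the corresponding sample sizes $n_j$. □

## Appendix A

**Lemma A1** ([15]). *If $\gamma_m$ is the standard Gaussian measure on $\mathbb R^m$ and $K$ is a symmetric convex set, then $t\mapsto\gamma_m(e^tK)$ is log-concave.*

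A ball centred at the origin of a separable Banach space is a decreasing intersection of symmetric convex sets, each defined by finitely many linear functionals. Passing to the limit shows that $\psi$ is convex.

**Lemma A2** (See [21]). *Let $\mu$ be a centred Gaussian measure on $\mathcal X$, with Cameron–Martin norm $|\cdot|_\mu$ and Cameron–Martin unit ball $\mathcal K$. Let $G$ be a Borel set.*

*(i) For all $x$ and $h$, $\mu(B(x,h))\le\mu(B(0,h))$.*

*(ii) For every Cameron–Martin vector $v$, $\mu(G+v)\mu(G-v)\ge e^{-|v|_\mu^2}\mu(G)^2$.*

*(iii) If $\mu(G)\ge e^{-p}$ and $q>0$, then $G+(\sqrt{2p}+\sqrt{2q})\mathcal K$ has inner measure at least $1-e^{-q}$.*

Part (i) is Anderson's inequality. Part (ii) follows from the Cameron–Martin formula and the Cauchy–Schwarz inequality. Part (iii) follows from the Gaussian isoperimetric inequality.

**Lemma A3** (See [22], Section 8). *If a subset of a product of two Polish spaces is meagre, then its sections are meagre over a comeagre set of base points (Kuratowski–Ulam). A Borel subset of a Polish space that is non-meagre in every non-empty open set is comeagre.*
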